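\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Array BP-XOR Codes Asymptotically Match All Column-Wise Linear Codes for Distributed Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much extra communication a coded matrix product needs if it must be decoded by Belief Propagation (BP). In the model considered, each node receives linear combinations of the columns of $\mathbf A$ and of the columns of $\mathbf B$, and returns their dot products. The loads of a node are the fractions of the two matrices that it receives. We prove that the extra cost is asymptotically zero. For every linear code in this model, over any field, there is an array BP-XOR code that tolerates the same straggler patterns and whose loads are larger by at most $\epsilon$. Each coded symbol is a single dot product, and encoding and decoding use only additions and subtractions. The degree is independent of $\epsilon$ and the size is polynomial in $1/\epsilon$, with constants that depend on the given code. For identical nodes and recovery threshold $k$, we determine the closure of the set of feasible loads $(x,y)$. For $k\ge5$ its boundary is an arc of the hyperbola $kxy=1$ continued by two infinite staircases. In particular, when $x+y\le1$, BP attains the threshold $\lceil 1/(xy)\rceil$ with arbitrarily small excess load, compared with $\lceil1/x\rceil\lceil1/y\rceil$ for polynomial codes. If each node has $M$ processors, the same loads allow decoding from any $kM$ processors.
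\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} matrix products are usually spread over a cluster, where a few slow nodes, known as \emph{stragglers}, can hold up the whole job. Coded computation \cite{Lee} adds redundant tasks so that the master can finish from any $k$ of the $n$ nodes. The number $k$ is the \emph{recovery threshold}. A scheme is judged by this threshold, by the amount of data sent to the nodes, and by the work left to the decoder.

Suppose that each node may receive a fraction $x$ of $\mathbf A$ and a fraction $y$ of $\mathbf B$, and multiplies the two. It then produces a fraction $xy$ of the number of entries of $\mathbf A^\intercal\mathbf B$, so $kxy\ge1$. Polynomial codes \cite{Yu} meet this counting bound when $1/x$ and $1/y$ are integers, and are decoded by interpolation. The bivariate Hermite interpolation schemes of \cite{HGG} admit unequal nodes and use partial results. In them, one of the two fractions of each node is the reciprocal of an integer. The work closest to ours is that of Das, Ramamoorthy and Vaswani \cite{DRV}. Their convolutional codes approach the parameters of polynomial codes, again for integers $1/x$ and $1/y$, with a decoder that only adds and subtracts.

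\subsection{Array Codes and Peeling}

In an array BP-XOR code \cite{Wang,PSW}, every coded symbol is a sum of source symbols, and the number of terms is its \emph{degree}. The BP (or peeling) decoder repeatedly finds a coded symbol with one unknown term and solves for that term. Arslan introduced asymptotically Maximum Distance Separable (MDS) codes of this kind, which have a vanishing overhead, and built them from Mojette projections \cite{Arslan18,Moj}.

In \cite{Arslan}, Arslan applied BP-XOR codes to the entries of $\mathbf A^\intercal\mathbf B$ on a cluster of multi-processor nodes. Two kinds of coded symbols appear there. Some can be computed as one dot product, once the master has added a few columns. The others, shaded gray in the tables of \cite{Arslan}, need several dot products and hence more input. With maximum degree $\sigma$, the worst-case traffic from the master is reported as $\sigma$ times that of polynomial codes.

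\subsection{Motivation and Contributions}

The gray cells suggest the following question. \emph{If a BP-XOR code may have no gray cells, which amounts of communication suffice, and how do they compare with those of an arbitrary linear code?} There is reason to expect a gap. The coded symbols of a node are then sums over rectangles, and these rectangles are all products of two short lists. The dependencies among symbols cannot be designed one at a time, as they are for storage codes.

We show that asymptotically there is no gap, for any loads and any family of straggler patterns (Theorem~\ref{thm:main}). For identical nodes we then compute the common region of the two classes of codes (Theorem~\ref{thm:region}). For each $k\ge5$, the counting bound is approached along a whole arc, whereas the codes of \cite{Yu,DRV} give one point for each divisor of $k$. Outside the arc, the bound can be approached only at isolated points, even with unrestricted decoding. Finally, the master need not wait for complete nodes (Theorem~\ref{thm:hier}). The additions of the encoder are done by the master, so we do not keep the distributed encoding of \cite{Arslan}.

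Several ingredients come from earlier work. Peeling from an extreme point of a convex hull is the mechanism behind Mojette and zigzag decoding \cite{Katz,Moj,SG}. The induction in Lemma~\ref{lem:bl}, which alternates between vertices of a polytope and critical subspaces, is borrowed from proofs of Brascamp--Lieb inequalities \cite{BCCT,CDKSY}. For unrestricted decoders, the role of the subspace condition in that lemma is known in substance from quiver theory \cite{King,CB}, where it yields generic coefficients and no peeling order. The set that describes our region was found by Kruglyak, Rabanovich and Samoilenko in the study of sums of projections \cite{KRS}. The new step is that the loads achievable by BP are convex in each matrix separately (Lemma~\ref{lem:convex}). This lets the induction build a BP decoder.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:codes} gives the constructions and the main theorem. Section~\ref{sec:cost} determines the communication cost. Section~\ref{sec:num} evaluates it numerically and Section~\ref{sec:conc} concludes. One longer proof is placed in the appendix.

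\section{System Model for Coded Products}
\label{sec:model}

Let $\mathbb F$ be a field, $\mathbf A\in\mathbb F^{s\times p}$, $\mathbf B\in\mathbb F^{s\times q}$ and $\mathbf X=\mathbf A^\intercal\mathbf B$. We assume $s\ge\min\{p,q\}$, so that $\mathbf X$ can be any $p\times q$ matrix. A column may stand for a block of columns, and so one code serves arbitrarily large products. We write $[n]=\{1,\dots,n\}$.

\begin{definition}
A (column-wise) \emph{linear code} consists of matrices $G_i\in\mathbb F^{a_i\times p}$ and $H_i\in\mathbb F^{b_i\times q}$ for $i\in[n]$. Node $i$ receives $\mathbf AG_i^\intercal$ and $\mathbf BH_i^\intercal$, and returns $G_i\mathbf XH_i^\intercal$. Its \emph{loads} are $x_i=a_i/p$ and $y_i=b_i/q$. A set $S\subseteq[n]$ is \emph{decodable} if the map $\mathbf X\mapsto(G_i\mathbf XH_i^\intercal)_{i\in S}$ is injective.
\end{definition}

\begin{remark}
Our lower bounds also apply when a node returns only some function of $G_i\mathbf XH_i^\intercal$. They therefore cover the codes of \cite{Arslan}, gray cells included. Codes that also mix the $s$ rows, such as MatDot codes \cite{Dutta}, lie outside the model.
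\end{remark}

Codes with coefficients $0$ and $1$ are best described by sets. An \emph{encoder} $\cG$ has a nonempty finite ground set $U$ and, for each node, a finite list of subsets of $U$. Empty and repeated subsets are allowed. The load of a node is the length of its list divided by $|U|$, and the degree of $\cG$ is the largest size of a listed set.

A \emph{product-form code} is a pair of encoders $(\cG,\cH)$ whose ground sets $U$ and $V$ index the columns of $\mathbf A$ and $\mathbf B$. For each $g$ in its first list and each $h$ in its second, a node computes the single dot product
\[
\Big(\sum_{u\in g}\mathbf a_u\Big)^{\!\intercal}\Big(\sum_{v\in h}\mathbf b_v\Big)=\sum_{(u,v)\in g\times h}X_{uv}.
\]
We call $g\times h$ a \emph{rectangle} of that node. The \emph{size} of the code is $|U||V|$. Its \emph{degree} is the product of the degrees of $\cG$ and $\cH$, which bounds the degree of every coded symbol.

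We say that $S$ \emph{peels} for $(\cG,\cH)$ if every nonempty $Z\subseteq U\times V$ meets some rectangle of some node of $S$ in exactly one cell. Taking $Z$ to be the set of entries still unknown shows that BP then never stalls. Thus a set that peels is decodable over every field, using subtractions only. In characteristic two these are XORs.

\begin{definition}\label{def:ach}
Let $\cS$ be a family of sets of nodes and let $\bx,\by\in\mathbb R_{\ge0}^n$. The pair $(\bx,\by)$ is \emph{BP-achievable} for $\cS$ if there are constants $\sigma$ and $C$ with the following property. For each $0<\epsilon\le1/2$ there is a product-form code of degree at most $\sigma$ and size at most $\epsilon^{-C}$, with loads at most $x_i+\epsilon$ and $y_i+\epsilon$, for which every $S\in\cS$ peels.
\end{definition}

This property is preserved when loads are increased, and when $\bx$ and $\by$ are exchanged. A pair of scalars $(x,y)$ means that all nodes have the same loads. If $kxy=1$ and $\cS$ consists of all $k$-sets, then any $k$ nodes return $(1+O(\epsilon))|U||V|$ symbols. The codes are then asymptotically MDS array BP-XOR codes in the sense of \cite{Arslan}.

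\section{Array BP-XOR Codes in Product Form}
\label{sec:codes}

\textbf{Example 1:} In Table~\ref{tab:ex}, three nodes compute a $3\times2$ product with loads $(2/3,1/2)$. Each $\mathbf a_u$ goes to two nodes, and any two of $\mathbf b_1$, $\mathbf b_2$, $\mathbf b_1+\mathbf b_2$ can be peeled. So the three nodes together peel, and $3xy=1$.

\begin{table}[h]
\centering
\caption{A product-form code with $n=k=3$}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|}
\hline
 & node 1 & node 2 & node 3\\ \hline\hline
from $\mathbf A$ & $\mathbf a_2,\ \mathbf a_3$ & $\mathbf a_1,\ \mathbf a_3$ & $\mathbf a_1,\ \mathbf a_2$\\ \hline
from $\mathbf B$ & $\mathbf b_1$ & $\mathbf b_2$ & $\mathbf b_1+\mathbf b_2$\\ \hline
\end{tabular}
\end{table}

\subsection{A Discrete Geometry Construction}

We first extend the example to all $n$ and $k$ when $1/y$ is an integer. In this case there is a small explicit code, obtained by projecting the two inputs instead of their product. The Mojette projection of slope $d$ partitions the grid $[m]\times[L]$ into \emph{bins}, on each of which $l+dr$ is constant, where $(r,l)$ denotes a grid point. For an integer $d\ge0$ there are at most $L+dm$ bins, each of size at most $m$.

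\begin{construction}\label{cons:moj}
Let $1\le\beta\le k\le n$ and $L\ge1$ be integers, $U=[k]\times[L]$ and $V=[\beta]\times[L]$. The first list of node $i$ consists of the bins of $U$ for the $\beta$ slopes $i,i+n,\dots,i+(\beta-1)n$. Its second list consists of the bins of $V$ for the slope $i$.
\end{construction}

\begin{theorem}\label{thm:moj}
In Construction~\ref{cons:moj}, every set of $k$ nodes peels. The degree is at most $k\beta$, and
\[
x_i\le\frac\beta k\Big(1+\frac{\beta nk}{L}\Big),\qquad y_i\le\frac1\beta\Big(1+\frac{\beta n}{L}\Big).
\]
\end{theorem}

\begin{proof}
The bounds follow by counting bins. For a nonempty $T\subseteq[m]\times[L]$, the function $d\mapsto\min_{(r,l)\in T}(l+dr)$ is concave and piecewise linear, with at most $m-1$ breakpoints. On each open interval that they determine, the minimum is attained at a single fixed point of $T$. For every slope in that interval, this point is the only point of $T$ in its bin.

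Let $|S|=k$ and $\emptyset\ne Z\subseteq U\times V$, and let $T\subseteq U$ be the set of first coordinates of $Z$. The nodes of $S$ have $k\beta$ distinct slopes on $U$. At least $k(\beta-1)+1$ of them are not breakpoints for $T$, so one of the at most $k$ intervals contains $\beta$ consecutive slopes. In increasing order the slopes run cyclically through the nodes of $S$. Hence these $\beta$ slopes belong to distinct nodes, and there is $u\in T$ such that each of these nodes has a bin $g$ with $g\cap T=\{u\}$.

The set $T'=\{v:(u,v)\in Z\}$ has at most $\beta-1$ breakpoints. So one of the $\beta$ nodes also has a bin $h$ with $|h\cap T'|=1$. Its rectangle $g\times h$ meets $Z$ in exactly one cell.
\end{proof}

When $\beta$ divides $k$, the limiting loads are those of \cite{DRV}. The argument gives each row of $\mathbf X$ to a whole number $\beta$ of nodes, so it cannot reach the counting bound when neither $1/x$ nor $1/y$ is an integer.

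\subsection{Combining Encoders}

We use two operations. They are stated for the first encoder, and apply equally to the second.

The \emph{disjoint union} of $\cG^1,\dots,\cG^m$ places them on disjoint ground sets and concatenates the lists of each node. Its loads are the averages of their loads, weighted by the sizes of the ground sets. If $S$ peels for \emph{every} $(\cG^j,\cH)$, then it peels for the union paired with $\cH$: restrict $Z$ to any one part that it meets.

In particular, an encoder may be replaced by several disjoint copies of itself. Finitely many encoders can therefore be \emph{aligned}. We take copies until all ground sets have the same size, namely the product of the original sizes, and identify these sets. We then pad with empty sets until the lists of each node have a common length. Peeling and degrees are preserved, and the load of each node becomes its largest original load.

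The second operation needs only \emph{one} of the encoders to work, and the decoder may choose which. A \emph{hybrid} of aligned encoders $\cG^1,\dots,\cG^m$ is an encoder that takes the list of node $i$ from $\cG^{j(i)}$, for some function $j:[n]\to[m]$. Each $\cG^j$ is itself a hybrid.

\begin{construction}[Superposition]\label{cons:sup}
Let $\cG^1,\dots,\cG^m$ be aligned on $U$, and let $g^j_{i,e}$ be the $e$-th set of node $i$ in $\cG^j$. Let $Q=([L]^2)^n\subset(\mathbb Z^2)^n$. Let $\xi_{i,j}\in(\mathbb Z^2)^n$ have $i$-th component $(j,j^2)$ and all other components zero. The superposition $\cG$ has ground set $U\times Q$. For each position $e$ and each $z\in\bigcup_j(Q+\xi_{i,j})$, the list of node $i$ contains
\[
g_{i,e,z}=\big\{(u,\,z-\xi_{i,j})\;:\;j\in[m],\ u\in g^j_{i,e},\ z-\xi_{i,j}\in Q\big\}.
\]
\end{construction}

\begin{lemma}\label{lem:sup}
Superposition multiplies the loads by at most $(1+m^2/L)^2$ and the largest degree by at most $m$. For every encoder $\cH$ and every $S$, if $S$ peels for some hybrid paired with $\cH$, then $S$ peels for $(\cG,\cH)$.
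\end{lemma}

\begin{proof}
For each node, $z$ takes at most $(L+m)(L+m^2)L^{2n-2}$ values, while $|Q|=L^{2n}$. This gives the load bound, and the degree bound is clear.

Let $j(\cdot)$ define the hybrid, and put $\ell(z)=\sum_i\big(z_{i,2}-2j(i)z_{i,1}\big)$. Then
\begin{equation}\label{eq:parab}
\ell(\xi_{i,j})-\ell(\xi_{i,j(i)})=(j-j(i))^2 .
\end{equation}
Let $Z\subseteq(U\times Q)\times V$ be nonempty. For $w\in Q$ let $Z_w=\{(u,v):((u,w),v)\in Z\}$. Choose $w$ minimizing $\ell$ subject to $Z_w\neq\emptyset$. By hypothesis, some node $i\in S$ has a rectangle $g^{j(i)}_{i,e}\times h$ that meets $Z_w$ in exactly one cell.

Put $z=w+\xi_{i,j(i)}$. For $j\ne j(i)$, equation \eqref{eq:parab} gives $\ell(z-\xi_{i,j})<\ell(w)$, so $Z$ has no cell in the layer $z-\xi_{i,j}$. Hence $g_{i,e,z}\times h$ meets $Z$ only in the layer $w$, and there in exactly one cell.
\end{proof}

A superposition on one matrix and a disjoint union on the other give convexity.

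\begin{lemma}\label{lem:convex}
(a) If $(\bx,\by^1),\dots,(\bx,\by^m)$ are BP-achievable for $\{S\}$, then so is $(\bx,\sum_j\theta_j\by^j)$, for all rational $\theta_j\ge0$ with sum $1$. The same holds with the two sides exchanged.

(b) If $(\bx,\by)$ is BP-achievable for $\{S\}$ for each $S\in\cS$, then it is BP-achievable for $\cS$.
\end{lemma}

\begin{proof}
(a) Take codes $(\cG^j,\cH^j)$ with excess load $\epsilon/2$. Align the $\cG^j$, and take copies of the $\cH^j$ so that their ground sets have equal size. Let $\cG$ be the superposition of the $\cG^j$, with $L=O(1/\epsilon)$ large enough that its loads are at most $x_i+\epsilon$. By Lemma~\ref{lem:sup}, $S$ peels for every $(\cG,\cH^j)$. Let $D$ be a common denominator of the $\theta_j$, and let $\cH$ be the disjoint union of $D\theta_j$ copies of each $\cH^j$. Then $S$ peels for $(\cG,\cH)$, and the loads of $\cH$ are at most $\sum_j\theta_jy^j_i+\epsilon/2$.

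(b) Take a code $(\cG^S,\cH^S)$ with excess load $\epsilon/2$ for each $S\in\cS$. Align and superpose the $\cG^S$ to get $\cG$, and the $\cH^S$ to get $\cH$, with $L=O(1/\epsilon)$ as before. By Lemma~\ref{lem:sup}, each $S$ peels for $(\cG,\cH^S)$. By the same lemma on the other side, it peels for $(\cG,\cH)$.

In both parts the degree is bounded independently of $\epsilon$. The size is a product of a fixed number of factors, each polynomial in $1/\epsilon$.
\end{proof}

\textbf{Example 2:} Exchange the two sides in Example~1 and add an idle fourth node. Then $\by=(\frac23,\frac23,\frac23,\frac23)$ is BP-achievable for $\{[4]\}$ together with every permutation of $\bx=(\frac12,\frac12,\frac12,0)$. Averaging gives the loads $(3/8,2/3)$. Here $4xy=1$, although neither $1/x$ nor $1/y$ is an integer.

\subsection{From Linear Codes to BP-XOR Codes}

We now show that such averaging, applied to the two sides in turn, reaches the loads of every linear code.

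\begin{lemma}\label{lem:bl}
Let $E$ be a vector space of finite dimension $q\ge1$ over any field, and let $H_i$, $i\in S$, be linear maps defined on $E$. Suppose that a rational $\bx\in[0,1]^S$ satisfies
\begin{equation}\label{eq:bl}
\dim W\le\sum_{i\in S}x_i\dim H_iW\qquad\text{for every subspace }W\subseteq E .
\end{equation}
Let $y_i=(\dim H_iE)/q$, and give zero loads to the nodes outside $S$. Then $(\bx,\by)$ is BP-achievable for $\{S\}$.
\end{lemma}

\begin{proof}
We use induction on $q$. Condition \eqref{eq:bl} consists of finitely many distinct inequalities with integer coefficients. It therefore defines a rational polytope in $[0,1]^S$, and $\bx$ is a rational convex combination of its vertices. By Lemma~\ref{lem:convex}(a) we may assume that $\bx$ is a vertex.

Call a subspace $W$ with $0\ne W\ne E$ \emph{splitting} if the induced maps $E/W\to H_iE/H_iW$ satisfy \eqref{eq:bl} with the same $\bx$. Suppose that such a $W$ exists. The restrictions of the $H_i$ to $W$ also satisfy \eqref{eq:bl}. By induction, $(\bx,\by')$ and $(\bx,\by'')$ are BP-achievable, where
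\[
y_i'=\frac{\dim H_iW}{\dim W},\qquad y_i''=\frac{\dim H_iE-\dim H_iW}{q-\dim W}.
\]
Since $\by=\theta\by'+(1-\theta)\by''$ with $\theta=(\dim W)/q$, Lemma~\ref{lem:convex}(a) gives the claim. It remains to find a splitting subspace or to give a code directly.

\emph{Case 1: equality holds in \eqref{eq:bl} for some $W$ with $0\ne W\ne E$.} For $W'\supseteq W$, subtract this equality from the inequality for $W'$ to get
\[
\dim(W'/W)\le\sum_{i\in S}x_i\,(\dim H_iW'-\dim H_iW).
\]
Thus $W$ is splitting.

\emph{Case 2: there is no such $W$.} This includes the base case $q=1$. The vertex $\bx$ has $|S|$ linearly independent tight constraints. At most one of them, the one for $W=E$, is not of the form $x_i=0$ or $x_i=1$. So at most one coordinate of $\bx$ lies in $(0,1)$. There must then be a node $i$ with $x_i=1$ and $H_i\ne0$, since otherwise $\sum_ix_i\dim H_iE<q$.

If this $H_i$ is injective, then $x_i=y_i=1$. The code of size one in which node $i$ computes the product, and all other lists are empty, proves the claim. Otherwise $W=\ker H_i$ satisfies $0\ne W\ne E$. The map induced by $H_i$ on $E/W$ is injective and $x_i=1$, so the $i$-th term alone gives \eqref{eq:bl} on $E/W$. Thus $W$ is splitting.
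\end{proof}

\begin{theorem}\label{thm:main}
Suppose that a column-wise linear code over any field has loads $(\bx,\by)$, and that every set in $\cS$ is decodable. Then $(\bx,\by)$ is BP-achievable for $\cS$.
\end{theorem}

\begin{proof}
Fix $S\in\cS$ and a subspace $W\subseteq\mathbb F^q$. The matrices $\mathbf X$ with all rows in $W$ form a space of dimension $p\dim W$. Node $i$ maps this space into $G_i\mathbb F^p\otimes H_iW$. Injectivity therefore gives
\begin{equation}\label{eq:nec}
\dim W\le\sum_{i\in S}\frac{\operatorname{rank}G_i}{p}\,\dim H_iW .
\end{equation}
So Lemma~\ref{lem:bl} applies, and yields the loads $(\operatorname{rank}G_i)/p\le x_i$ and $(\operatorname{rank}H_i)/q\le y_i$ on $S$. Hence $(\bx,\by)$ is BP-achievable for $\{S\}$. Lemma~\ref{lem:convex}(b) completes the proof.
\end{proof}

Conversely, a set that peels is decodable over every field. So for every $\cS$, the loads of linear codes and of product-form BP-XOR codes have the same upward closed region in the limit, and this region does not depend on the field.

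\section{Communication Cost Analysis}
\label{sec:cost}

\subsection{Identical Nodes}

Fix $k\ge1$. Put $\lambda_0=0$ and, as long as $\lambda_m<1$, put $\lambda_{m+1}=1/(k(1-\lambda_m))$. Define
\[
I_k=\{\lambda:k\lambda(1-\lambda)\ge1\},\qquad
\Lambda_k=I_k\cup\{\lambda_0,\lambda_1,\dots\}\cup\{1-\lambda_0,1-\lambda_1,\dots\}.
\]
For $k\le3$ the set $I_k$ is empty and the sequence stops at $1$:
\[
\Lambda_1=\{0,1\},\qquad\Lambda_2=\{0,\tfrac12,1\},\qquad\Lambda_3=\{0,\tfrac13,\tfrac12,\tfrac23,1\}.
\]
For $k\ge4$ the set $I_k$ is the closed interval with endpoints $\frac12(1\pm\sqrt{1-4/k})$. These are the fixed points of the recursion, and $\lambda_m$ increases to the left one. For instance, when $k=5$ the sequence is $0,\frac15,\frac14,\frac4{15},\frac3{11},\dots$. In all cases $\Lambda_k\setminus\{0\}$ is a compact subset of $[1/k,1]$ in which the rationals are dense. By \cite{KRS}, $k\Lambda_k$ is the set of scalars that are sums of $k$ orthogonal projections on a Hilbert space. Let
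\[
\mathcal R_k=\Big\{(x,y):\ x\ge\frac1{k\lambda}\ \text{ and }\ y\ge\lambda\ \text{ for some }\lambda\in\Lambda_k\setminus\{0\}\Big\}.
\]

\begin{theorem}\label{thm:region}
Let $1\le k\le n$.

(a) If a column-wise linear code over any field has loads at most $(x,y)$ and has a decodable set of $k$ nodes, then $(x,y)\in\mathcal R_k$.

(b) For every rational $\lambda\in\Lambda_k\setminus\{0\}$, the pair $(1/(k\lambda),\lambda)$ is BP-achievable for the family of all $k$-sets. The degree depends only on $k$ and $\lambda$.

Consequently, the pairs $(x,y)$ that admit a code with threshold $k$ and loads at most $(x,y)$ have closure $\mathcal R_k$, both for linear codes and for product-form BP-XOR codes.
\end{theorem}

\begin{proof}
Parts (a) and (b) are proved in Appendix~\ref{app:region}. The last statement follows from the compactness and density noted above.
\end{proof}

Neither the region nor the degree depends on the number $n-k$ of stragglers.

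\begin{corollary}\label{cor:cost}
(a) If $x,y>0$ and $x+y\le1$, then $(x,y)\in\mathcal R_k$ if and only if $k\ge\lceil1/(xy)\rceil$.

(b) The minimum of $x+y$ over $\mathcal R_k$ is $3/2$ for $k=2$, is $7/6$ for $k=3$, and is $2/\sqrt k$ for every other $k$.
\end{corollary}

\begin{proof}
Every point of $\mathcal R_k$ has $kxy\ge1$, and hence $x+y\ge2/\sqrt k$. If $kxy\ge1$ and $x+y\le1$, then $ky(1-y)\ge1$, so we may take $\lambda=y\in I_k$. This proves (a). Taking $x=y=1/\sqrt k$ gives (b) for $k\ge4$. For $k\le3$, minimize $\lambda+1/(k\lambda)$ over the finite sets listed above.
\end{proof}

When $\mathbf A$ and $\mathbf B$ both have $N$ columns, the master sends $nsN(x+y)$ symbols. Part (b) thus gives the least traffic from the master in this model, as $N\to\infty$.

\subsection{Straggling Processors}

In the hierarchical architecture of \cite{Arslan}, each node has several processors, and the block MDS property makes the master wait for all working processors of $k$ nodes. One more superposition removes this wait.

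\begin{theorem}\label{thm:hier}
Let $1\le k\le n$, let each node have $M$ processors, and let $\lambda\in\Lambda_k\setminus\{0\}$ be rational. For every $\epsilon>0$ there is a product-form code with node loads at most $(1/(k\lambda)+\epsilon,\ \lambda+\epsilon)$, and an equal division of the dot products of each node among its processors, such that BP succeeds from any $kM$ of the $nM$ processors. The degree depends only on $k$, $\lambda$ and $M$.
\end{theorem}

\begin{proof}
Take $(\cG,\cH)$ from Theorem~\ref{thm:region}(b) with excess load $\epsilon/2$, and let $U$ be the ground set of $\cG$. We define encoders whose lists are indexed by processors. Every processor uses the $\cH$-list of its node, which is sent to that node only once. For $t\in[M]$, the encoder $\cG^t$ has ground set $U\times[M]$. It gives each processor the $\cG$-list of its node, placed on $U\times\{t\}$. Superpose $\cG^1,\dots,\cG^M$ with $L$ large. The $M$ lists of a node then have equal length, and their total load is at most $1/(k\lambda)+\epsilon$.

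Given $kM$ processors, list them node by node and deal them cyclically into $M$ groups. Each group consists of $k$ processors on distinct nodes. Consider a hybrid in which group $t$ uses $\cG^t$. Group $t$ peels the part $(U\times\{t\})\times V$, so the $kM$ processors peel for this hybrid. Lemma~\ref{lem:sup} completes the proof.
\end{proof}

For small $\epsilon$ the number $kM$ cannot be lowered at these loads, because fewer processors return fewer symbols than the product has entries.

\section{Numerical Results}
\label{sec:num}

Table~\ref{tab:num} gives recovery thresholds when every node may receive at most a fraction $x$ of each matrix. The entries are evaluated from the formulas above. The codes of \cite{Yu,DRV} need $\lceil1/x\rceil^2$ nodes, and Construction~\ref{cons:moj} with $\beta=\lceil1/x\rceil$ needs $\lceil\beta/x\rceil$. The optimum is the least $k$ with $(x,x)\in\mathcal R_k$. In each row that point lies in the interior of $\mathcal R_k$, so a finite BP-XOR code attains the optimum without exceeding the load.

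\begin{table}[h]
\centering
\caption{Recovery thresholds for loads at most $(x,x)$}
\label{tab:num}
\begin{tabular}{c|c|c|c|c}
\hline
$x$ & Codes of \cite{Yu,DRV} & Construction~\ref{cons:moj} & Optimum (Theorem~\ref{thm:region}) & Counting bound $\lceil1/x^2\rceil$\\ \hline\hline
0.75 & 4 & 3 & 3 & 2\\ \hline
0.60 & 4 & 4 & 4 & 3\\ \hline
0.45 & 9 & 7 & 5 & 5\\ \hline
0.32 & 16 & 13 & 10 & 10\\ \hline
0.24 & 25 & 21 & 18 & 18\\ \hline
\end{tabular}
\end{table}

In the first two rows, no column-wise linear code meets the counting bound. In the last three, BP-XOR codes meet it.

\section{Conclusion}
\label{sec:conc}

Among column-wise linear codes, requiring coefficients $0$ and $1$, one dot product per symbol and BP decoding costs no communication in the limit. For identical nodes the optimal loads are given by $\mathcal R_k$, and they remain achievable when processors straggle individually. Two questions are left open. We do not know whether the excess load in Theorem~\ref{thm:main} can always be made zero. Also, the size of the general codes is polynomial in $1/\epsilon$ only for fixed $n$, $k$ and loads, with an exponent that can be large. Construction~\ref{cons:moj} is polynomial in $n$ and $k$ as well, and it would be useful to have such codes along the whole arc.

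\appendices
\section{Proof of Theorem \ref{thm:region}}
\label{app:region}

We start with a known fact \cite{KRS,KRS2} and include a proof for completeness. Its five projections are a cyclic form of the spectral tetris construction \cite{CFMWZ}.

\begin{lemma}\label{lem:proj}
For each rational $\lambda\in\Lambda_k$ there are $k$ orthogonal projections, on a nonzero finite-dimensional complex inner product space, whose sum is $k\lambda I$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of $\lambda$ for which such projections $P_1,\dots,P_k$ exist on some space $E$. Clearly $0\in\Sigma$. Replacing $P_i$ by $I-P_i$ shows that $\lambda\in\Sigma$ implies $1-\lambda\in\Sigma$.

Next let $0\ne\lambda\in\Sigma$. The map $Tv=(k\lambda)^{-1/2}(P_iv)_i$ is an isometry from $E$ into $\bigoplus_iP_iE$. So $TT^*$ is an orthogonal projection, and its diagonal blocks are $(k\lambda)^{-1}I$. Let $D$ multiply the $i$-th summand by $\omega^i$, where $\omega$ is a primitive $k$-th root of unity. In $\sum_{j=1}^kD^jTT^*D^{-j}$ the off-diagonal blocks cancel, and the sum is $\lambda^{-1}I$. Hence $1/(k\lambda)\in\Sigma$.

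It follows that $\Sigma$ is preserved by $\phi(\lambda)=1/(k(1-\lambda))$ and by $\phi^{-1}(\lambda)=1-1/(k\lambda)$, wherever these are defined. In particular it contains every $\lambda_m$ and $1-\lambda_m$. For $k=4$ the remaining point $1/2$ is given by $I+I+0+0$.

Let $k\ge5$. The endpoints of $I_k$ are irrational, since $(k-2)^2-4$ is not a square. The map $\phi$ is an increasing homeomorphism of $I_k$ that fixes only the endpoints, and $\phi(1/2)=2/k$. So the intervals $\phi^t([2/k,1/2])$, $t\in\mathbb Z$, cover the interior of $I_k$. It therefore suffices to treat rational $k\lambda\in[2,k/2]$. Write $k\lambda=2+\theta+r$ with $0\le\theta<1$ and $r$ an integer. Then $0\le r\le k-5$. Using $r$ copies of $I$ and $k-5-r$ copies of $0$, we only need to write $(2+\theta)I$ as a sum of five projections.

Choose an even $q\ge2$ with $q\theta\in\mathbb Z$, and an orthonormal basis $(e_j)_{j\in\mathbb Z_q}$. Let $t_j$ be the fractional part of $j\theta$, and put
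\[
v_j^\pm=\sqrt{t_j/2}\;e_j\pm\sqrt{1-t_j/2}\;e_{j+1},\qquad \delta_j=\theta+t_{j-1}-t_j\in\{0,1\}.
\]
For a fixed sign and a fixed parity of $j$, the unit vectors $v_j^\pm$ have disjoint supports. Take the projections onto the spans of these four orthonormal families. Their cross terms cancel, so their sum is diagonal with entries $t_j+2-t_{j-1}$. Adding the projection $\operatorname{diag}(\delta_j)$ gives $(2+\theta)I$.
\end{proof}

Call linear maps $H_1,\dots,H_k$ on a nonzero finite-dimensional space $E$, over any field, \emph{balanced with ratio $\lambda$} if
\begin{equation}\label{eq:bal}
\sum_{i=1}^k\dim H_iW\ge k\lambda\dim W\quad\text{for all subspaces }W,\text{ with equality for }W=E .
\end{equation}
Let $\Gamma\subseteq[0,1]\cap\mathbb Q$ be the set of ratios that occur.

\emph{Step 1: if $0\ne\lambda\in\Gamma$, then $\lambda\ge1/k$, and $(1/(k\lambda),\lambda)$ is BP-achievable for $\{[k]\}$ when $n=k$.}
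Applying \eqref{eq:bal} to the common kernel of the $H_i$ shows that this kernel is zero. Hence $k\lambda\dim E=\sum_i\dim H_iE\ge\dim E$. Thus $x_i=1/(k\lambda)$ lies in $[0,1]$ and satisfies \eqref{eq:bl}. Lemma~\ref{lem:bl} pairs this $\bx$ with a vector $\by$ whose entries have mean $\lambda$. By relabeling the nodes, every cyclic shift of $\by$ is achievable with the same $\bx$. Averaging the shifts by Lemma~\ref{lem:convex}(a) proves the claim.

\emph{Step 2: proof of (b).}
Take the projections of Lemma~\ref{lem:proj}, and let $P_W$ be the orthogonal projection onto a subspace $W$. The operator $P_WP_iP_W$ has rank $\dim P_iW$ and eigenvalues in $[0,1]$. Therefore
\[
\sum_i\dim P_iW\ge\sum_i\operatorname{tr}(P_WP_iP_W)=k\lambda\dim W,
\]
with equality for $W=E$. So $\lambda\in\Gamma$. Step 1 gives a code on $k$ nodes with excess load $\epsilon/2$, whose degree is at most some $\sigma_0=\sigma_0(k,\lambda)$. Pad its lists so that they have equal length on each side.

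For $r\in[k]$, let $\cG^r$ and $\cH^r$ give all $n$ nodes the lists of node $r$ of this code. Superpose the $\cG^r$, and superpose the $\cH^r$, with $L=O(1/\epsilon)$ large enough to keep the excess load below $\epsilon$. A set $\{i_1,\dots,i_k\}$ peels for the pair of hybrids with $j(i_r)=r$. By Lemma~\ref{lem:sup}, applied on each side in turn, it peels for the superpositions. The degree is at most $k^2\sigma_0$, and the size is polynomial in $1/\epsilon$.

\emph{Step 3: under the hypothesis of (a), some $\lambda\in\Gamma$ satisfies $1/(kx)\le\lambda\le y$.}
Let $S$ be the decodable set. Let $\lambda$ be the minimum of $\sum_{i\in S}\dim H_iW/(k\dim W)$ over nonzero $W\subseteq\mathbb F^q$. The restrictions of the $H_i$ to a minimizing subspace are balanced, so $\lambda\in\Gamma$. The choice $W=\mathbb F^q$ gives $\lambda\le y$, and \eqref{eq:nec} gives $kx\lambda\ge1$.

To prove (a), it remains to show that $\Gamma\subseteq\Lambda_k$. Let $\overline\Gamma$ be the closure of $\Gamma$.

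\emph{Step 4: if $\lambda\in\overline\Gamma$, then $1-\lambda\in\overline\Gamma$, and $1/(k\lambda)\in\overline\Gamma$ unless $\lambda=0$.}
By continuity we may assume $\lambda\in\Gamma$. With $K_i=\ker H_i$, condition \eqref{eq:bal} reads $\sum_i\dim(K_i\cap W)\le k(1-\lambda)\dim W$, with equality for $W=E$. Let $H_i':E^*\to K_i^*$ be restriction. Every subspace of $E^*$ is an annihilator $W^\perp$, and
\[
\sum_i\dim H_i'W^\perp=\sum_i\big(\dim K_i-\dim(K_i\cap W)\big)\ge k(1-\lambda)\dim W^\perp ,
\]
with equality for $W=0$. So $1-\lambda\in\Gamma$.

If $\lambda\ne0$, exchange the two sides of the codes from Step 1. This gives linear codes on $k$ nodes that are decodable and have loads at most $(\lambda+\epsilon,\ 1/(k\lambda)+\epsilon)$. By Step 3, $\Gamma$ has a point between $1/(k(\lambda+\epsilon))$ and $1/(k\lambda)+\epsilon$. Letting $\epsilon\to0$ gives $1/(k\lambda)\in\overline\Gamma$.

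\emph{Step 5: $\overline\Gamma\subseteq\Lambda_k$.}
Suppose that $\lambda\in\overline\Gamma\setminus\Lambda_k$. Replacing $\lambda$ by $1-\lambda$ if necessary, we have $\lambda_m<\lambda<\lambda_{m+1}$ for some $m\ge0$. By Step 4, the increasing map $\phi^{-1}(\lambda)=1-1/(k\lambda)$ sends $\overline\Gamma\setminus\{0\}$ into $\overline\Gamma$. It also sends each $\lambda_{j+1}$ to $\lambda_j$. Applying it $m$ times gives a point of $\overline\Gamma$ in the open interval $(\lambda_0,\lambda_1)=(0,1/k)$. This contradicts Step 1 and completes the proof of (a). \hfill$\square$

\end{document}
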